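# Repeated Decreasing Minimization on Base-Polyhedra: Discrete Versus Continuous Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Murota showed that every decreasingly minimal (dec-min) integral element of an integral base-polyhedron is a rounding of the fractional one. This paper asks what remains of this relation when the problem is solved round after round and the outcomes are added up. We first consider the myopic rule, which makes the running total dec-min in each round. For an arbitrary sequence of integral base-polyhedra on $n$ elements, the discrete and continuous totals are shown to differ by at most $(n-1)/2$ in each component at all times, and no online rule has a better guarantee. In particular, greedy packing of matroid bases approaches the ideal loads with error at most $(n-1)/(2t)$ after $t$ rounds. We then consider periodic sequences of base-polyhedra, and prove that there is an integral schedule that is dec-min simultaneously on all time windows whose length is a multiple of the period. The myopic rule produces such a schedule from a suitable initial vector, and one such schedule can be computed in strongly polynomial time.

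**Keywords**: Base-polyhedron, M-convex set, Decreasing minimization, Proximity, Principal partition, Greedy base packing.

**Mathematics Subject Classification (2020)**: 90C27, 05B35, 68W27

## 1 Introduction

A **schedule** for a sequence $B_1,B_2,\ldots$ of sets of vectors is a choice of one vector $m_t\in B_t$ for each round $t$. We regard $m_t(s)$ as the work given to $s$ in round $t$, and we wish to spread the work evenly. A vector is **dec-min** in a set if its decreasing rearrangement is lexicographically smallest there. This criterion can be applied to a schedule in two ways. A schedule is **myopic** if each $m_t$ makes the running total dec-min, given the earlier choices. More ambitiously, we may require the total over every window of consecutive rounds to be dec-min among all totals attainable in that window. For example, when two of three workers are needed every day, the rotation $(1,1,0),(0,1,1),(1,0,1),\ldots$ has both properties.

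A single round is well understood for base-polyhedra. Fujishige [14] described the unique dec-min element $m_{\mathbf R}$ of a base-polyhedron $B$ by means of the principal partition. Frank and Murota [12] described the dec-min elements $m_{\mathbf Z}$ of an M-convex set by means of the canonical partition. In [13] they connected the two theories, proving that $\lfloor m_{\mathbf R}\rfloor\le m_{\mathbf Z}\le\lceil m_{\mathbf R}\rceil$ and that $m_{\mathbf R}$ is a convex combination of the vectors $m_{\mathbf Z}$.

In the continuous case, repeating a fixed $B$ brings nothing new: the constant schedule $m_{\mathbf R}$ is myopic and is optimal on every window. In the discrete case, each round makes a rounding error, and this error changes the problem posed in the next round. The objective of this paper is to answer the following question. *Do the rounding errors accumulate, and can they be arranged so that no window suffers from them?*

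Our first result is that they do not accumulate, even when the polyhedron changes arbitrarily from round to round. Let $z_t$ and $x_t$ be the discrete and continuous myopic totals on a ground-set of size $n$. Then $z_t-x_t$ never leaves the regular permutohedron whose vertices are the permutations of
$$\tfrac12\,(n-1,\ n-3,\ \ldots,\ -(n-1))$$
(Theorem 3.2). This is true for any tie-breaking, and although the discrete rule never looks at $x_t$. A rule that does look at $x_t$ cannot guarantee anything better (Theorem 3.3).

Our second result concerns sequences of period $q$, such as weekly patterns of availability. There is an integral schedule that is dec-min on every window of length $q,2q,3q,\ldots$, wherever the window starts (Theorem 5.1). The myopic rule with fixed priorities produces such a schedule from a suitable initial vector. From any initial vector, the rule becomes periodic, with an average exactly equal to the continuous optimum (Theorem 5.4).

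Several special cases have a history. For a fixed graphic matroid, the myopic rule is greedy tree packing. Thorup [22] proved that its relative loads approach the ideal loads, with an error bound of order $t^{-1/2}$. Harb, Quanrud, and Chekuri [16] identified the ideal loads with $m_{\mathbf R}$ and gave an analysis by the Frank–Wolfe method. Extensions to matroids and lower bounds are found in [2, 9, 10]. Our first result gives the order $t^{-1}$ for every fixed matroid. For changing polymatroids, the continuous myopic rule is the water-filling algorithm treated in [4]; see [8] for indivisible resources. For averaging between pairs, the deviation of the discrete process from the continuous one was studied by Rabani, Sinclair, and Wanka [20]. The constant $(n-1)/2$ is familiar from the carpool problem [1, 6, 11], where the algorithm sees the accumulated error and corrects it. We borrow from that work the form of the invariant and the adversary argument. To our knowledge, no bound independent of time was known for general sequences of base-polyhedra.

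The closest predecessor of our second result is a theorem of van den Heuvel and Thomassé [17] on cyclic arrangements of a matroid. The existence of an optimal schedule for $q=1$ can be derived from it (Remark 5.1), and we claim no novelty for that case. For $q\ge2$ the windows also cut across the periods, and it does not suffice to apply their theorem to the sum of the polyhedra (Example 5.1). Schedules for a single matroid with arbitrary target frequencies are constructed in [3, 18]. These have bounded discrepancy, whereas we require exact optimality on each window.

Section 2 collects the facts needed about a single round. Section 3 proves the proximity theorem and its optimality. Section 4 establishes a monotonicity property of the myopic rule, which is used in Section 5 to construct schedules that are optimal on all windows.

**Notation.** The ground-set is $S$, with $n=|S|$. We write $\widetilde x(X):=\sum_{s\in X}x(s)$, and $\chi_s$ for a unit vector and $\mathbf 1$ for the all-one vector. Floors, ceilings and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The set of integral points of a polyhedron $B$ is denoted by $\ddot B$.

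## 2 Review of a single round

### 2.1 Base-polyhedra and M-convex sets

A supermodular function $p:2^S\to\mathbf R$ with $p(\emptyset)=0$ defines the **base-polyhedron**
$$B=B'(p):=\{x\in\mathbf R^S:\ \widetilde x(S)=p(S),\ \ \widetilde x(X)\ge p(X)\ \ (X\subseteq S)\}.$$
All set-functions in this paper are finite-valued. If $p$ is integer-valued, then $B$ is called **integral** and $\ddot B$ is an **M-convex set**. A set $X$ is **$y$-tight** for $y\in B$ if $\widetilde y(X)=p(X)$.

We use the following standard facts [15, 19].

- $B'(p_1)+B'(p_2)=B'(p_1+p_2)$, and $x+B'(p)=B'(p+\widetilde x)$.
- A non-empty intersection of an integral base-polyhedron with an integral box is an integral base-polyhedron. If the sides of the box are at most 1, it is an integral translate of the base-polyhedron of a matroid.
- For a chain $\emptyset=C_0\subset\cdots\subset C_r=S$, the face of $B$ on which all $C_i$ are tight is a direct sum of base-polyhedra. Its summand on $C_i-C_{i-1}$ is defined by $X\mapsto p(X\cup C_{i-1})-p(C_{i-1})$.
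- (Exchange property) If $m,m'\in\ddot B$ and $m(u)>m'(u)$, there is an element $s$ with $m(s)<m'(s)$ such that $m+\chi_s-\chi_u$ and $m'-\chi_s+\chi_u$ both belong to $\ddot B$.

### 2.2 Dec-min elements and price vectors

A **level set** of $\pi\in\mathbf R^S$ is a set of the form $\{s:\pi(s)\ge\mu\}$.

**Theorem 2.1** ([14]; see [13, Theorems 2.6, 3.2, 3.3]). *A base-polyhedron $B$ has a unique dec-min element $m_{\mathbf R}$, which is its minimum norm point. An element $y\in B$ equals $m_{\mathbf R}$ if and only if every level set of $y$ is $y$-tight.*

The distinct values $\lambda_1>\cdots>\lambda_r$ of $m_{\mathbf R}$ are the **critical values**. The sets $\hat S_i:=\{s:m_{\mathbf R}(s)=\lambda_i\}$ form the **principal partition**, and the sets $\hat C_i:=\hat S_1\cup\cdots\cup\hat S_i$ form the **principal chain**. The critical values are rational when $B$ is integral.

**Theorem 2.2** ([12, 13]; see [13, Theorems 2.3, 2.7, 3.4, 4.1]). *Let $B$ be integral and $m\in\ddot B$.*

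(1) *The vector $m$ is dec-min in $\ddot B$ if and only if it minimizes $\|m\|^2$ on $\ddot B$. This holds if and only if $m+\chi_s-\chi_u\notin\ddot B$ whenever $m(u)\ge m(s)+2$.*

(2) *If $m$ is dec-min, there are a chain of $m$-tight sets $\emptyset=C_0\subset C_1\subset\cdots\subset C_h=S$ (the canonical chain) and integers $\beta_1>\cdots>\beta_h$ such that $\beta_j-1\le m(s)\le\beta_j$ for $s\in C_j-C_{j-1}$.*

(3) *If $m$ is dec-min, then $\lfloor m_{\mathbf R}\rfloor\le m\le\lceil m_{\mathbf R}\rceil$.*

We call $\pi\in\mathbf R^S$ a **price vector** for $y\in B$ if every level set of $\pi$ is $y$-tight.

**Proposition 2.3.** *Let $B$ be integral, $x\in\mathbf R^S$, and $z\in\mathbf Z^S$.*

(1) *A vector $x'\in x+B$ is dec-min in $x+B$ if and only if $x'$ is a price vector for $x'-x\in B$.*

(2) *If $z'$ is dec-min in $z+\ddot B$, then $z'-z\in B$ has a price vector $\pi$ with $z'\le\pi\le z'+\mathbf 1$.*

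(3) *If, in addition, $z'(u)\ge z'(s)+2$ for all $u\in X$ and $s\in S-X$, then $X$ is $(z'-z)$-tight.*

*Proof.* A set is $x'$-tight for $p+\widetilde x$ exactly when it is $(x'-x)$-tight for $p$. Hence (1) follows from Theorem 2.1. For (2), apply Theorem 2.2(2) to $z+B$ and let $\pi:=\beta_j$ on $C_j-C_{j-1}$. In (3), we have $\pi(u)>\pi(s)$ for all $u\in X$ and $s\notin X$, so $X$ is a level set of $\pi$. ∎

## 3 Proximity of myopic trajectories

Let $B_1,B_2,\ldots$ be arbitrary integral base-polyhedra on $S$, and let $x_0=z_0\in\mathbf Z^S$. The **continuous** and **discrete myopic trajectories** are defined by
$$x_t:=\text{the dec-min element of }x_{t-1}+B_t,\qquad z_t:=\text{any dec-min element of }z_{t-1}+\ddot B_t. \tag{3.1}$$
Theorem 2.2(3) compares $z_1$ with $x_1$. From the second round on, the two trajectories solve different problems, and a comparison between two translates of $B_t$ is needed.

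### 3.1 Comparison of two price vectors

The following proposition says that a set whose prices have risen the most does not receive more. It is proved by standard uncrossing.

**Proposition 3.1.** *Let $\pi$ and $\pi'$ be price vectors for $y\in B$ and $y'\in B$, respectively. For any real $\gamma$, the set $X:=\{s:\pi(s)-\pi'(s)>\gamma\}$ satisfies $\widetilde y(X)\le\widetilde{y'}(X)$.*

*Proof.* By adding a constant to $\pi'$, we may assume $\gamma=0$. If $P$ is $y$-tight and $Z$ is arbitrary, then
$$\widetilde y(P-Z)\le p(P)-p(P\cap Z)\le p(P\cup Z)-p(Z), \tag{3.2}$$
and the same holds for $y'$ and a $y'$-tight set.

Let $\mu_1>\cdots>\mu_h$ be all the values taken by $\pi$ or $\pi'$. Put $P_j:=\{s:\pi(s)\ge\mu_j\}$ and $Q_j:=\{s:\pi'(s)\ge\mu_j\}$, with $P_0=Q_0=\emptyset$. The sets
$$X_j:=P_j-(P_{j-1}\cup Q_j)=\{s:\pi(s)=\mu_j>\pi'(s)\}$$
partition $X$, and the sets
$$Y_j:=Q_j-(P_{j-1}\cup Q_{j-1})=\{s:\pi'(s)=\mu_j\ge\pi(s)\}$$
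partition $S-X$. By (3.2),
$$\widetilde y(X_j)\le p(P_j\cup Q_j)-p(P_{j-1}\cup Q_j),\qquad \widetilde{y'}(Y_j)\le p(P_{j-1}\cup Q_j)-p(P_{j-1}\cup Q_{j-1}).$$
The sum of these inequalities over $j$ telescopes to $\widetilde y(X)+\widetilde{y'}(S-X)\le p(S)$. Since $p(S)=\widetilde{y'}(S)$, the claim follows. ∎

### 3.2 Proximity theorem

Define $\psi(k):=k(n-k)/2$ and
$$\Pi:=\{d\in\mathbf R^S:\ \widetilde d(S)=0,\ \ \widetilde d(X)\le\psi(|X|)\ \ (X\subseteq S)\}.$$
This is the permutohedron mentioned in the Introduction.

**Theorem 3.2.** *The trajectories (3.1) satisfy $z_t-x_t\in\Pi$ for every $t$. That is,*
$$|\widetilde{z_t}(X)-\widetilde{x_t}(X)|\le\tfrac12\,|X|\,|S-X|\qquad(X\subseteq S).$$
*In particular, $\|z_t-x_t\|_\infty\le(n-1)/2$.*

*Proof.* We use induction on $t$, the case $t=0$ being clear. Put
$$d:=z_{t-1}-x_{t-1},\qquad d':=z_t-x_t,\qquad m:=z_t-z_{t-1},\qquad y:=x_t-x_{t-1}.$$
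Then $d\in\Pi$ and $d'=d+m-y$. Since $m,y\in B_t$, we have $\widetilde{d'}(S)=0$.

Suppose that $d'\notin\Pi$. Let $X$ be an inclusionwise minimal maximizer of $\widetilde{d'}(X)-\psi(|X|)$. The maximum is positive, so $k:=|X|$ satisfies $0<k<n$. Put $\gamma:=(n-2k+1)/2$. Comparing $X$ with the sets obtained by deleting or adding one element, we get
$$d'(s)>\psi(k)-\psi(k-1)=\gamma\quad(s\in X),\qquad d'(s)\le\psi(k+1)-\psi(k)=\gamma-1\quad(s\notin X). \tag{3.3}$$

By Proposition 2.3, $x_t$ is a price vector for $y$, and $m$ has a price vector $\pi$ with $z_t\le\pi\le z_t+\mathbf 1$. Thus $d'\le\pi-x_t\le d'+\mathbf 1$, and (3.3) shows that
$$X=\{s:\pi(s)-x_t(s)>\gamma\}.$$
Proposition 3.1 now gives $\widetilde m(X)\le\widetilde y(X)$. Therefore $\widetilde{d'}(X)\le\widetilde d(X)\le\psi(k)$, a contradiction.

The two-sided inequality follows by applying the upper bound to $X$ and to $S-X$. ∎

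### 3.3 Optimality of the bound

An **online rule** is any deterministic rule that chooses $z_t\in z_{t-1}+\ddot B_t$ from the knowledge of $z_0$ and $B_1,\ldots,B_t$. It may compute $x_t$ and try to follow it.

**Theorem 3.3.** *Let $0<k<n$ and $0<\varepsilon<1$. For every online rule there are integral base-polyhedra $B_1,\ldots,B_t$ and a set $X$ with $|X|=k$ such that*
$$\widetilde{z_t}(X)-\widetilde{x_t}(X)\ge(1-\varepsilon)\,\psi(k).$$

*Proof.* (This adapts the adversary for the carpool problem [1].) Let $z,x$ be the current vectors and $d:=z-x$, so that $\widetilde d(S)=0$.

Suppose first that any two components of $d$ differ by at least $1-\varepsilon$. For the set $X$ of the $k$ largest components,
$$n\,\widetilde d(X)=\sum_{s\in X}\sum_{u\notin X}(d(s)-d(u))\ge(1-\varepsilon)\sum_{i\le k<j}(j-i)=(1-\varepsilon)\,n\,\psi(k),$$
and we are done.

Otherwise take distinct $s,u$ with $|d(s)-d(u)|<1-\varepsilon$. Choose $\delta\in\{0,1\}$ so that $z(s)+z(u)+\delta$ is odd, and present the segment
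$$\{\delta\chi_s+\xi(\chi_s-\chi_u):\ |\xi|\le K\}$$
with a large integer $K$. The new vectors satisfy $x'(s)=x'(u)$ and, by parity, $z'(s)\ne z'(u)$. Hence $d':=z'-x'$ satisfies $|d'(s)-d'(u)|\ge1$. The sum $d(s)+d(u)$ and the other components are unchanged, so
$$\|d'\|^2-\|d\|^2\ge\tfrac12\bigl(1-(1-\varepsilon)^2\bigr)\ge\varepsilon/2.$$

If the first case never occurs, then $\|d\|\to\infty$, and hence $\max_s d(s)\to\infty$. The sum of the $k$ largest components is at least $\frac{n-k}{n-1}\max_s d(s)$, so it eventually exceeds $\psi(k)$. ∎

### 3.4 Fixed base-polyhedron and greedy base packing

**Theorem 3.4.** *If $B_t=B$ for all $t$ and $z_0=\mathbf 0$, then $z_t-t\,m_{\mathbf R}\in\Pi$. In particular,*
$$\|z_t/t-m_{\mathbf R}\|_\infty\le\frac{n-1}{2t}.$$

*Proof.* The vector $t\,m_{\mathbf R}$ is a price vector for $m_{\mathbf R}$. By Proposition 2.3(1) and induction, $x_t=t\,m_{\mathbf R}$. Now apply Theorem 3.2. ∎

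**Remark 3.1.** For a base $L$ of a matroid, with characteristic vector $\chi_L$, we have $\|z+\chi_L\|^2=\|z\|^2+2\widetilde z(L)+|L|$. The myopic rule therefore picks a base of minimum total load, which is greedy base packing. For a graph with $n$ edges and edge-connectivity $\kappa$, Thorup's bound [22] on the error of the relative loads is $O(\sqrt{\log n/(\kappa t)})$. Theorem 3.4 improves on it once $t$ exceeds a constant times $\kappa n^2/\log n$. This is consistent with the lower bounds of [2, 9], in which the graph grows with the required accuracy. Example 5.3 shows that a numerator linear in $n$ is necessary even for a fixed matroid.

## 4 Myopic rule with fixed priorities

We now break ties in the same way in every round. Fix an injective **priority vector** $c:S\to[0,1)$. For an integral base-polyhedron $B=B'(p)$ and $z\in\mathbf Z^S$, consider the following condition on $z'\in z+\ddot B$:
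$$s\ne u,\quad z'+\chi_s-\chi_u\in z+\ddot B\quad\Longrightarrow\quad z'(u)+c(u)<z'(s)+c(s)+1. \tag{4.1}$$

**Proposition 4.1.** *Exactly one $z'\in z+\ddot B$ satisfies (4.1). This vector, denoted by $T_B(z)$, minimizes $\|z'+c\|^2$ and is dec-min in $z+\ddot B$. Moreover,*
$$T_B(z+\mathbf 1)=T_B(z)+\mathbf 1,\qquad z\le w\ \Longrightarrow\ T_B(z)\le T_B(w). \tag{4.2}$$

*Proof.* A minimizer of $\|z'+c\|^2$ satisfies (4.1) with "$\le$". Equality is impossible, since $c(s)-c(u)$ is not an integer. Any vector satisfying (4.1) is dec-min by Theorem 2.2(1).

Let $z\le w$, and let $z'=z+m$ and $w'=w+m'$ satisfy (4.1) for $z$ and $w$, respectively. Suppose that $z'(u)>w'(u)$ for some $u$. Then $m(u)>m'(u)$. The exchange property gives an element $s$ with $m(s)<m'(s)$, and hence $z'(s)<w'(s)$, for which (4.1) yields
$$z'(u)+c(u)<z'(s)+c(s)+1,\qquad w'(s)+c(s)<w'(u)+c(u)+1.$$
Adding these, we get $(z'(u)-w'(u))+(w'(s)-z'(s))<2$. This is impossible, as both terms are positive integers. Thus $z'\le w'$.

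Taking $w=z$ proves uniqueness, and monotonicity follows. Finally, (4.1) is unaffected by adding $\mathbf 1$ to both $z$ and $z'$. ∎

For integral vectors, $v$ is **majorized** by $v'$, written $v\prec v'$, if $\widetilde v(S)=\widetilde{v'}(S)$ and $\sum_s(v(s)-\gamma)^+\le\sum_s(v'(s)-\gamma)^+$ for every integer $\gamma$. This implies $\|v\|_\infty\le\|v'\|_\infty$, and also that $v$ is at least as good as $v'$ in the dec-min order. The next proof is the argument of Crandall and Tartar [7].

**Proposition 4.2.** *We have $T_B(z)-T_B(w)\prec z-w$ for all $z,w\in\mathbf Z^S$.*

*Proof.* The map $T=T_B$ increases the sum of the components by $p(S)$, so the two sides have the same sum. Let $v$ be the componentwise maximum of $z$ and $w+\gamma\mathbf 1$. By (4.2), $T(v)$ is at least $T(z)$ and at least $T(w)+\gamma\mathbf 1$. Hence
$$\sum_s\bigl(T(z)-T(w)-\gamma\mathbf 1\bigr)^+(s)\le\sum_s\bigl(T(v)-T(w)-\gamma\mathbf 1\bigr)(s)=\sum_s(v-w-\gamma\mathbf 1)(s).$$
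The last sum equals $\sum_s(z(s)-w(s)-\gamma)^+$. ∎

## 5 Dec-min schedules

In this section $B_t=B'(p_t)$ is integral and $B_{t+q}=B_t$ for all $t$. We put $T_t:=T_{B_t}$ and
$$B:=B_1+\cdots+B_q=B'(p),\qquad p:=p_1+\cdots+p_q.$$
The symbols $m_{\mathbf R}$, $\lambda_i$, $\hat S_i$, $\hat C_i$ refer to $B$, and $N$ is the least positive integer for which $N m_{\mathbf R}$ is integral.

### 5.1 Existence theorem and characterization

Let $m_t\in\ddot B_t$ for $t\ge1$, and put $z_t:=z_0+m_1+\cdots+m_t$ with some $z_0\in\mathbf Z^S$. The total $z_{t+kq}-z_t$ over a window of length $kq$ belongs to $kB$. We call $(m_t)$ a **dec-min schedule** if this total is dec-min among the integral points of $kB$, for all $t\ge0$ and $k\ge1$.

**Theorem 5.1.** *Every periodic sequence of integral base-polyhedra has a dec-min schedule. More precisely, the following hold.*

(1) *For every priority vector $c$ there is an initial vector $z_0\in\mathbf Z^S$ from which the myopic rule $z_t=T_t(z_{t-1})$ produces a dec-min schedule.*

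(2) *Given evaluation oracles for $p_1,\ldots,p_q$, a dec-min schedule, in the form (5.1) below, can be computed in strongly polynomial time.*

The proof occupies Sections 5.2–5.4. It rests on the following description of all dec-min schedules.

**Proposition 5.2.** *An integral schedule is dec-min if and only if there are $\theta_0,\ldots,\theta_{q-1}\in\mathbf R^S$ such that*
$$z_{kq+j}=\lfloor\theta_j+k\,m_{\mathbf R}\rfloor\qquad(k\ge0,\ \ 0\le j<q). \tag{5.1}$$
*In particular, $Nq$ is a period of every dec-min schedule.*

*Proof.* Suppose that the schedule is dec-min, and fix $j$ and $s$. The dec-min element of $kB$ is $k\,m_{\mathbf R}$. By Theorem 2.2(3), any two of the numbers $z_{kq+j}(s)-k\,m_{\mathbf R}(s)$, for $k\ge0$, differ by less than 1. They lie in $\frac1N\mathbf Z$, so they have a maximum. Taking this maximum as $\theta_j(s)$ gives (5.1).

Conversely, assume (5.1). Then $z_{t+Nq}-z_t=N m_{\mathbf R}$ for every $t$. Each $\hat C_i$ is tight for this sum, so it is $m_t$-tight with respect to $p_t$ for every $t$. Consequently $\hat C_i$ is tight in $kB$ for each window total $w=z_{t+kq}-z_t$.

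By (5.1) we also have $\lfloor k\,m_{\mathbf R}\rfloor\le w\le\lceil k\,m_{\mathbf R}\rceil$. If $w(u)\ge w(s)+2$, it follows that $m_{\mathbf R}(u)>m_{\mathbf R}(s)$. Some $\hat C_i$ then contains $u$ and not $s$, and so $w+\chi_s-\chi_u\notin kB$. By Theorem 2.2(1), $w$ is dec-min. ∎

**Remark 5.1.** Van den Heuvel and Thomassé [17, Theorem 2.1] proved the following. Let a loopless matroid have non-negative integer weights $\omega$ with $\widetilde\omega(X)\le D\cdot\operatorname{rank}(X)$ for all $X$. Then each element $s$ can be given $\omega(s)$ consecutive points of a $D$-cycle so that the elements covering any one point are independent.

For $q=1$, this yields a dec-min schedule. Take the summand on $\hat S_i$ of the face defined by the principal chain, and restrict it to the unit box around $\lambda_i\mathbf 1$. This gives a translated matroid polytope. If $\lambda_i$ has fractional part $a/D>0$, apply the theorem with $\omega\equiv a$, and go round the cycle in steps of length $a$.

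The next example shows that the general case is not obtained by finding such a schedule for $B$ and splitting its terms.

**Example 5.1.** Let $S=\{1,\ldots,n\}$, $q=n-1$, and $\ddot B_j=\{\chi_j,\chi_{j+1}\}$ for $1\le j\le q$. Then $\ddot B=\{\mathbf 1-\chi_i:i\in S\}$. In a period that omits $i$, round $j$ must choose $j$ if $j<i$, and $j+1$ if $j\ge i$. The windows made of whole periods are all dec-min exactly when the omitted element runs through a fixed cyclic order of $S$. There are $(n-1)!$ such orders.

Suppose, however, that $i$ is followed by $i'\le i-2$. The window of length $q$ starting at round $i'+1$ of the first period chooses $i'+1$ twice, and is not dec-min. Thus only one cyclic order, namely $n,n-1,\ldots,1$, can give a dec-min schedule.

Windows of other lengths cannot be included in Theorem 5.1, even when the continuous problem allows it.

**Example 5.2.** Let $n=4$ and $q=3$. For each of the three partitions of $S$ into two pairs, take the matroid whose bases contain one element from each pair. The constant fractional schedule $\frac12\mathbf 1$ is dec-min on every window of every length. An integral schedule with this property would satisfy $m_1+m_2=\mathbf 1=m_2+m_3$. Complements of bases are bases here, so $m_1$ would be a common base of the three matroids. But every two-element set is a pair of one of the partitions.

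### 5.2 The case of a single critical value

Here we assume $m_{\mathbf R}=\lambda\mathbf 1$, so that $\lambda=a/n$ with $a:=p(S)$. The idea is to follow a totally ordered family of trajectories instead of a single one. It comes from the Aubry–Mather theory of monotone maps (see [5]).

For $\varphi\in\mathbf Z^S$ and $i\in\mathbf Z$, put $\varphi^{[i]}:=\lfloor(\varphi+i\mathbf 1)/n\rfloor$. Then
$$\varphi^{[i]}\le\varphi^{[i+1]},\qquad \varphi^{[i+n]}=\varphi^{[i]}+\mathbf 1, \tag{5.2}$$
and $\sum_{i=0}^{n-1}\varphi^{[i]}=\varphi$. Conversely, every sequence of integral vectors with the two properties (5.2) arises from some $\varphi$. Indeed, each component of such a sequence rises exactly once in every $n$ steps, and it rises by 1.

By (4.2), the map $T_j$ preserves the properties (5.2). Hence
$$\overline T_j(\varphi):=\sum_{i=0}^{n-1}T_j(\varphi^{[i]})\qquad\text{satisfies}\qquad T_j(\varphi^{[i]})=\overline T_j(\varphi)^{[i]}\quad(i\in\mathbf Z). \tag{5.3}$$
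Put $F:=T_q\circ\cdots\circ T_1$ and $\overline F:=\overline T_q\circ\cdots\circ\overline T_1$. The map $\overline F$ is monotone, and $\overline F(\varphi)=\sum_{i=0}^{n-1}F(\varphi^{[i]})$. We define the **excess** of $\varphi$ by
$$e:=\overline F(\varphi)-\varphi-a\mathbf 1=\sum_{i=0}^{n-1}\bigl(F(\varphi^{[i]})-\varphi^{[i]}\bigr)-a\mathbf 1. \tag{5.4}$$
Each term of the sum lies in $B$, so $\widetilde e(S)=0$.

**Raising procedure**

1: Set $\varphi:=\mathbf 0$.

2: If $e=\mathbf 0$, then stop.

3: Choose any $s$ with $e(s)>0$, increase $\varphi(s)$ by 1, and go to Step 2.

Let $\Delta$ be an integer such that any two components of any vector in $B_1+\cdots+B_j$ differ by at most $\Delta$, for $1\le j\le q$.

**Proposition 5.3.** *The raising procedure stops after at most $n^3(\Delta+2)$ raises. For the final $\varphi$, put*
$$\varphi_0:=\varphi,\qquad \varphi_j:=\overline T_j(\varphi_{j-1}),\qquad \theta_j:=\varphi_j/n.$$
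*Then the vectors $z_t$ defined by (5.1) satisfy $z_t=T_t(z_{t-1})$ for all $t\ge1$.*

*Proof.* By the monotonicity of $\overline F$, raising $\varphi(s)$ lowers $e(s)$ by at most 1 and lowers no other component of $e$. The procedure therefore maintains
$$\varphi(s)>0\ \Longrightarrow\ e(s)\ge0. \tag{5.5}$$
As long as $e\ne\mathbf 0$, some component of $e$ is negative, and so $\min_s\varphi(s)=0$.

Put $G:=n(\Delta+2)$. Suppose that $\emptyset\ne X\ne S$ and that $\varphi(u)\ge\varphi(s)+G$ for all $u\in X$ and $s\notin X$. We claim that $e$ vanishes on $X$.

For each $i$ we have $\varphi^{[i]}(u)\ge\varphi^{[i]}(s)+\Delta+2$. By the choice of $\Delta$, the trajectory starting at $\varphi^{[i]}$ keeps a difference of at least 2 between $X$ and $S-X$ during the first $q$ rounds. By Proposition 2.3(3), $X$ is tight in each of these rounds. Then (5.4) gives
$$\widetilde e(X)=n\,p(X)-a|X|\le0,$$
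where the inequality holds because $\lambda\mathbf 1\in B$. On the other hand, $e\ge0$ on $X$ by (5.5). This proves the claim.

Call the difference between two consecutive distinct values of $\varphi$ a gap. A raise can only create a gap of size 1 or widen the gap just below the raised element by 1. By the claim, an element above a gap of size at least $G$ is not raised. So no gap ever exceeds $G$. Before each raise we thus have $\mathbf 0\le\varphi\le(n-1)G\,\mathbf 1$, and the number of raises is at most $n(n-1)G+1\le n^3(\Delta+2)$.

At termination, $\varphi_q=\varphi_0+a\mathbf 1$, and hence $\varphi_q^{[ka]}=\varphi_0^{[(k+1)a]}$. Formula (5.1) reads $z_{kq+j}=\varphi_j^{[ka]}$, and we have just seen that this is also valid for $j=q$. The last assertion now follows from (5.3). ∎

### 5.3 The general case

Let $B_t^i$ be the base-polyhedron on $\hat S_i$ defined by $X\mapsto p_t(X\cup\hat C_{i-1})-p_t(\hat C_{i-1})$, where $\hat C_0:=\emptyset$. The direct sum of the $B_t^i$ over $i$ is the face of $B_t$ on which the principal chain of $B$ is tight. Since $m_{\mathbf R}$ lies on the corresponding face of $B$, the sum $B_1^i+\cdots+B_q^i$ contains the constant vector $\lambda_i\mathbf 1$.

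*Proof of Theorem 5.1(1).* Apply Proposition 5.3 on each $\hat S_i$, with $c$ restricted to $\hat S_i$, and put the results together. We obtain a schedule of the form (5.1), with each $m_t$ on the face just described. It is dec-min by Proposition 5.2.

We may add one integer constant to $\theta_0,\ldots,\theta_{q-1}$ on $\hat S_i$. This changes neither the vectors $m_t$ nor, by (4.2), the validity of the myopic rule on $\hat S_i$. Choose these constants so that $\theta_j(s)\ge\theta_j(u)$ for all $j$ whenever $s\in\hat S_i$, $u\in\hat S_{i'}$ and $i<i'$. Since $\lambda_i>\lambda_{i'}$, we then have $z_t(s)\ge z_t(u)$ for all $t$.

It remains to check (4.1) for $z=z_{t-1}$, $z'=z_t$, and the whole polyhedron $B_t$. Let $s\in\hat S_i$ and $u\in\hat S_{i'}$.

- If $i=i'$, a feasible exchange stays on the face, and (4.1) holds by Proposition 5.3.
- If $i<i'$, the conclusion of (4.1) follows from $z_t(u)\le z_t(s)$.
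- If $i>i'$, the $m_t$-tight set $\hat C_{i'}$ contains $u$ and not $s$, so the exchange is infeasible.

Hence $z_t=T_t(z_{t-1})$. ∎

### 5.4 Strongly polynomial algorithm

The number $\Delta$ in Proposition 5.3 depends on the values of $p_1,\ldots,p_q$. We remove this dependence by passing to unit boxes.

*Proof of Theorem 5.1(2).* Compute $m_{\mathbf R}$ by Fujishige's decomposition algorithm [14]. Then find $y_j\in B_j$ with $y_1+\cdots+y_q=m_{\mathbf R}$. The latter is an intersection problem for two base-polyhedra on $qn$ elements, namely the direct sum of the $B_j$ and the one prescribing the sum. Both computations are strongly polynomial [15, 21].

Put $v_j:=\lfloor y_j\rfloor$ and $v:=v_1+\cdots+v_q$. The intersection of $B_j$ with the box $[\lfloor y_j\rfloor,\lceil y_j\rceil]$ has the form $v_j+M_j$, where $M_j$ is the base-polyhedron of a matroid. Consider the periodic sequence
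$$M_1,\ \ldots,\ M_{q-1},\ v+M_q. \tag{5.6}$$
Its sum is contained in $B$ and contains $m_{\mathbf R}$. It therefore has the same dec-min element and the same principal partition as $B$.

For $j<q$, the vectors in the $j$-th partial sum of (5.6) have components in $[0,q]$. For $j=q$, their components on $\hat S_i$ lie in $[\lambda_i-q,\lambda_i+q]$, because $m_{\mathbf R}-q\mathbf 1\le v\le m_{\mathbf R}$. Thus Proposition 5.3 applies on each $\hat S_i$ with $\Delta=2q$, and there are $O(qn^3)$ raises in total.

A raise changes only one of the vectors $\varphi^{[i]}$ in (5.4), so it requires one new evaluation of $F$. This consists of $q$ runs of the matroid greedy algorithm. The required matroid oracles are obtained from the $p_j$ by submodular function minimization.

We arrive at a schedule of the form (5.1) for (5.6). Add $v_j$ in the rounds congruent to $j$ modulo $q$, for $1\le j<q$, and add $v_q-v$ in the rounds divisible by $q$. The result is a schedule for the original sequence. Its totals differ from the previous ones by integral vectors that depend only on $t$ modulo $q$. It therefore again has the form (5.1), and is dec-min by Proposition 5.2. ∎

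The period $Nq$ need not be polynomial in $n$ and $q$, but any term of the schedule can be read off directly from (5.1).

### 5.5 Arbitrary initial vectors

We finally describe the myopic rule when the initial vector is not chosen with care.

**Theorem 5.4.** *Let $z_0\in\mathbf Z^S$ be arbitrary, and let $z_t=T_t(z_{t-1})$.*

(1) *Moving a window forward never makes it less fair: for all $t\ge0$ and $k\ge1$,*
$$z_{t+1+kq}-z_{t+1}\ \prec\ z_{t+kq}-z_t.$$

(2) *There is an integer $K\ge1$ such that $z_{t+Kq}=z_t+K m_{\mathbf R}$ for all sufficiently large $t$.*

*Proof.* (1) Apply Proposition 4.2 to $T_{t+1}=T_{t+1+kq}$.

(2) Let $z_t^*$ be the trajectory given by Theorem 5.1(1). By Proposition 4.2, $z_t-z_t^*$ is bounded. By (5.1), so is $z_t-(t/q)\,m_{\mathbf R}$.

The critical values are distinct. For large $t$ we therefore have $z_t(u)\ge z_t(s)+2$ whenever $u\in\hat C_i$ and $s\notin\hat C_i$. By Proposition 2.3(3), every $\hat C_i$ is then $m_t$-tight. Condition (4.1), for pairs inside $\hat S_i$, shows that from this time on the restriction of $z_t$ to $\hat S_i$ follows the rule $T_{B_t^i}$.

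The integral vectors $z_{lNq}-lN m_{\mathbf R}$ are bounded, so two of them coincide, for some large $l<l'$. Put $K:=(l'-l)N$. The desired identity holds at $t=lNq$. Since $K m_{\mathbf R}$ is an integer constant on each $\hat S_i$, it persists for all later $t$ by (4.2). ∎

In particular, greedy tree packing with a fixed tie-breaking order is eventually periodic, and the trees of one period realize the ideal loads exactly.

Theorem 5.4 also lets us show that the bound in Theorem 3.4 has the right order. As in [9], the error comes from a gradual slope in the loads.

**Example 5.3.** Let $n=2h$ and $E_i:=\{2i-1,2i\}$. Take the matroid whose bases are the $h$-element sets with at most $i$ elements in $E_1\cup\cdots\cup E_i$ for every $i$. Then $m_{\mathbf R}=\frac12\mathbf 1$. Let $q=1$ and $z_0=\mathbf 0$, and let $c$ be decreasing in the index.

In the periodic regime the average base is $\frac12\mathbf 1$, so every chosen base contains exactly one element of each $E_i$. By (4.1) this is an element of smaller load, and eventually the two loads in $E_i$ differ by at most 1. Let $\sigma_i$ be their sum before a round.

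The chosen element of $E_i$ can be exchanged for the unchosen element of $E_{i+1}$, which has a smaller value of $c$. Thus (4.1) gives $\lfloor\sigma_i/2\rfloor<\lceil\sigma_{i+1}/2\rceil$. All the $\sigma_i$ increase by 1 per round, so considering a round in which $\sigma_i$ is even shows that $\sigma_{i+1}\ge\sigma_i+1$. Hence $\sigma_h-\sigma_1\ge h-1$, and
$$\|z_t-t\,m_{\mathbf R}\|_\infty\ge\frac{h-1}{4}=\frac{n-2}{8}$$
for all large $t$.

The periodic regime need not be a dec-min schedule. The choice of the initial vector in Theorem 5.1(1) is therefore essential.

**Example 5.4.** Let $S=\{1,2,3\}$, $q=3$, and $c(3)<c(2)<c(1)$. Take
$$\ddot B_1=\{\chi_1,\chi_3\},\qquad \ddot B_2=\{-\chi_2,-\chi_3\},\qquad \ddot B_3=\{\mathbf 0,\ \chi_2-\chi_1\}.$$
The only dec-min element of $\ddot B$ is $\mathbf 0$. From $z_0=\mathbf 0$, the myopic rule returns to $\mathbf 0$ after each period and gives a dec-min schedule. From $z_0=(0,0,1)$, it visits
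$$(1,0,1),\ (1,0,0),\ (0,1,0),\ (0,1,1),\ (0,0,1),\ (0,0,1)$$
and then repeats. The totals of successive periods alternate between $(0,1,-1)$ and $(0,-1,1)$.
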